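\documentclass[11pt]{amsart}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\ttt}{\mathtt{t}}

\title[Model selection with convex sets]{Model selection with convex sets for Poisson processes with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adaptive estimation, Convex sets, Metric dimension, Model selection, Poisson processes.}
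\subjclass[2020]{62G05, 60G55}

\begin{document}

\begin{abstract}
The intensities of $n$ independent Poisson processes depend on covariates through an unknown function $s$. A theorem of Sart bounds the Hellinger risk for $s$ in terms of the approximation errors and the metric dimensions of a collection of models. We show that the points of these models may be replaced by arbitrary convex sets of intensities, and more generally by convex criteria. One estimator is then almost as close as $s$ to each of the sets. The leading constant is $1+\varepsilon$, and the remainder depends on how many sets meet a ball, but not on their dimension, which may be infinite. Sart's theorem is the case of singletons. The same estimator also inherits the shape and the smoothness of $s$ up to a parametric error, recovers each factor of a product function at its own rate, and satisfies oracle inequalities for other losses. After a small correction, it also controls the largest of the $n$ individual errors.
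\end{abstract}
\maketitle

\section{Introduction}

Let $N_1,\dots,N_n$ be independent Poisson processes on a $\sigma$-finite measure space $(\TT,\mu)$, and let $x_1,\dots,x_n$ be deterministic covariates in a measurable space $\XX$. The process $N_i$ has an integrable intensity $s_i=s(\cdot,x_i)$, and the function $s$ is to be estimated. Put $\nu_n=n^{-1}\sum_{i}\delta_{x_i}$ and $M=\mu\otimes\nu_n$. On the cone $\LL^1_+$ of non-negative $M$-integrable functions, we use the distance $H$ given by
$$H^2(f,g)=\frac12\int_{\TT\times\XX}\big(\sqrt f-\sqrt g\big)^2\dd M .$$

Theorem~2.1 of \citet{Sart} deals with a countable collection $\V$ of subsets of $\LL^2(M)$ with bounded metric dimension, and with weights such that $\sum_Ve^{-\Delta(V)}\le1$. It provides an estimator $\hat s$ for which, with probability at least $1-e^{-n\xi}$,
\begin{equation}\label{eqSart}
H^2(s,\hat s)\le C\inf_{V\in\V}\Big\{d_2^2(\sqrt s,V)+\eta_V^2+\frac{\Delta(V)}n+\xi\Big\}.
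\end{equation}
Here $d_2$ is the $\LL^2(M)$-distance and $n\eta_V^2$ plays the role of the dimension of $V$.

An element of $V$ describes $s$ completely. Many statements about $s$ are only partial: the failure rate decreases during some period, a covariate has no effect, the expected number of failures has a given value, or $s(t,x)=u(t)v^2(x)$ with $v$ given and $u$ an arbitrary density. Each of them defines a convex set of intensities, usually of infinite dimension. If $s$ lies in such a set $\CC$, inequality~\eqref{eqSart} bounds $H(\hat s,\CC)$ only through the global error $H(s,\hat s)$. This error is of nonparametric order, and it need not be small at all when no model approximates $s$.

We prove that these convex sets can be treated as if they were points. Let a model $\Gamma$ now be a family of convex subsets of $\LL^1_+$. We define its metric dimension as usual, except that we count the sets that meet a ball instead of the points that lie in it. Given a weighted collection of such models and $\varepsilon\in(0,1]$, we build an estimator such that, with probability at least $1-e^{-n\xi}$,
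\begin{equation}\label{eqIntro}
H^2(\hat s,\CC)\le(1+\varepsilon)H^2(s,\CC)+C(\varepsilon)\Big(\eta_\Gamma^2+\frac{\Delta(\Gamma)}n+\xi\Big)
\end{equation}
for all $\Gamma$ and all $\CC\in\Gamma$ at once. Nothing is assumed on $s$. The sets may have any size and may overlap. For singletons, \eqref{eqIntro} and the triangle inequality give back~\eqref{eqSart}. For a model made of one convex set, $\eta_\Gamma^2=1/(2n)$ however large the set is. Our theorem also allows $H(\cdot,\CC)$ to be replaced by any non-negative $1$-Lipschitz function with a convex square.

Model selection for Poisson intensities was developed by \citet{RB}, \citet{Birge07}, \citet{BB09} and \citet{Baraud11}, and with covariates by \citet{CGG} and \citet{Sart}. Since then, the $\rho$-estimators of \citet{BBS} and \citet{BB18} have extended the theory for independent observations to VC-type models, and \citet{Baraud21} has built estimators suited to other losses. For Poisson processes with covariates, \citet{BR} measure complexity by means of a prior and allow a few points to be corrupted, while \citet{YT} prove a Hellinger oracle inequality for maximum likelihood under boundedness and bracketing conditions. These results bound one loss between $s$ and $\hat s$, at the price of the complexity of the class from which $\hat s$ is chosen. They do not yield~\eqref{eqIntro}. We do not consider corrupted data or VC-type models here.

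Some ingredients of~\eqref{eqIntro} are known in other settings. Two convex hypotheses can be tested against each other whatever their dimension; see \citet{GJN}, where Poisson observations are covered. The closest inequality that we know is due to \citet{BKM} and \citet{BBEKM}. They build a distribution whose total variation distances to finitely many candidates are not much larger than those of the true distribution. In prediction, one rule can compete with many experts, each judged by its own loss \citep{CV} or on its own group \citep{RY,TH}; fast rates for the latter problem are studied by \citet{SCGS}. Particular estimators are known to be as smooth as their target \citep{Donoho}, to estimate linear functionals by plug-in \citep{BiRi}, or to adapt on shrinking neighbourhoods \citep{CL}. To our knowledge, no earlier result covers arbitrary convex sets, or non-compact families of them with a remainder governed by a metric dimension.

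The proof of~\eqref{eqSart} compares the candidates two by two with robust tests. That argument does not extend to our setting, because convex sets can be pairwise close while no function is close to all of them. We use instead a sequential scheme in which all the sets are weighted together. The use of convex duality for this purpose comes from \citet{BKM}. The choice of each iterate so that the total weight does not grow is in the spirit of \citet{Blackwell} and \citet{CV}, and the multiplicative update is of the type studied by \citet{CMS}. We run the scheme on finer and finer nets, as in \citet{LeCam}, and obtain fresh data for each run by thinning, as in \citet{Birge07}. Like a $T$-estimator, the resulting estimator is a theoretical construction, and we make no claim about its computation.

The main theorem is stated in Section~2. It is applied to shape and smoothness assumptions in Section~3, to product functions in Section~4, and to other losses in Section~5. Section~6 shows that convexity and the condition on the weights are needed. The proofs are gathered in Section~7.

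We use the following notation. The spaces $\LL^1$ and $\LL^2$ refer to $M$. The norms of $\LL^2(\mu)$ and $\LL^2(\nu_n)$ are $\|\cdot\|_\ttt$ and $\|\cdot\|_\xx$, and the associated distances are $d_\ttt$ and $d_\xx$. The distance to a set is the infimum of the distances to its elements. We write $a\vee b=\max(a,b)$, $a_+=a\vee0$, $a_-=(-a)_+$, and $|A|$ for the cardinality of $A$. Finite sets are regarded as countable, and convex sets are non-empty. A \emph{weight function} on a countable collection is a map $\Delta$ into $[0,+\infty)$ such that $\sum e^{-\Delta}\le1$. Unless otherwise stated, $C$ is a universal constant whose value may vary.

\section{A general model selection theorem}

\begin{definition}
A criterion is a map $\gamma:\LL^1_+\to[0,+\infty)$ such that $\gamma^2$ is convex and $|\gamma(f)-\gamma(g)|\le H(f,g)$ for all $f,g\in\LL^1_+$.
\end{definition}

The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex, so $H^2$ is jointly convex. Hence $H(\cdot,\CC)$ is a criterion for every convex set $\CC\subset\LL^1_+$.

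\begin{definition}\label{defModel}
Let $D_\Gamma:(0,+\infty)\to[1/2,+\infty)$ be non-increasing. A set $\Gamma$ of criteria is a model with metric dimension bounded by $D_\Gamma$ if, for every $\eta>0$, there is a set $S_\Gamma(\eta)$ of criteria with the following two properties.
\begin{enumerate}
\item[(i)] For each $\gamma\in\Gamma$, some $\gamma'\in S_\Gamma(\eta)$ satisfies $|\gamma-\gamma'|\le\eta$ on $\LL^1_+$.
\item[(ii)] For all $g\in\LL^1_+$ and $x\ge2$,
$$\big|\{\gamma'\in S_\Gamma(\eta):\gamma'(g)\le x\eta\}\big|\le\exp\big(D_\Gamma(\eta)x^2\big).$$
\end{enumerate}
We then set $\eta_\Gamma=\inf\{\eta>0:D_\Gamma(\eta)\le n\eta^2\}$.
\end{definition}

For distances to convex sets, (i) asks for an $\eta$-net in the Hausdorff distance, and (ii) bounds the number of sets of this net that come within $x\eta$ of a given function. Since $D_\Gamma$ is non-increasing,
\begin{equation}\label{eqEta}
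1/2\le D_\Gamma(\eta)\le n\eta_\Gamma^2\qquad\text{for all }\eta>\eta_\Gamma .
\end{equation}

\begin{thm}\label{thmMain}
Let $\G$ be a countable collection of models, $\Delta$ a weight function on $\G$, and $\varepsilon\in(0,1]$. There is a non-randomized estimator $\hat s\in\LL^1_+$ with the following property. For all $s\in\LL^1_+$ and $\xi>0$, with probability at least $1-e^{-n\xi}$,
\begin{equation}\label{eqMain}
\gamma^2(\hat s)\le(1+\varepsilon)\gamma^2(s)+\frac C{\varepsilon^4}\Big(\eta_\Gamma^2+\frac{\Delta(\Gamma)}n+\xi\Big)
\quad\text{for all }\Gamma\in\G,\ \gamma\in\Gamma .
\end{equation}
\end{thm}

By integration, the same bound without $\xi$ holds for $\E[\gamma^2(\hat s)]$. The factor $1+\varepsilon$ cannot be replaced by a number smaller than $1$. Indeed, if $\sqrt s$ is the midpoint of $\sqrt{f_0}$ and $\sqrt{f_1}$, every function is at least as far as $s$ from $f_0$ or from $f_1$, and $H(f_0,f_1)$ may be arbitrarily large. We have not optimized the power of $\varepsilon$.

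Let us relate Definition~\ref{defModel} to the definition of \citet{Birge06}, which is the one used by \citet{Sart}. A subset $V$ of a seminormed space $\HH$ has metric dimension bounded by $D_V\ge1/2$ if, for every $\eta>0$, it has an $\eta$-net $S_V(\eta)\subset\HH$ with at most $\exp(D_V(\eta)x^2)$ points in each closed ball of radius $x\eta$, for all $x\ge2$. We call such a set an \emph{ordinary model}. We take $D_V$ non-increasing, as is done in Section~6.1.3 of \citet{Sart}, and define $\eta_V$ like $\eta_\Gamma$. For any seminorm, a finite-dimensional linear space is an ordinary model with $D_V=\dim V\vee1$. Indeed, by comparison of volumes, a maximal $\eta$-separated subset of $V$ has at most $(4x+1)^{\dim V}$ points in a ball of radius $x\eta$.

\begin{lemma}\label{lemLift}
Let $(\gamma_v)_{v\in\HH}$ be criteria indexed by a seminormed space, and let $\Phi:\LL^1_+\to\HH$. Assume that, for all $v,v'\in\HH$ and $g\in\LL^1_+$,
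$$|\gamma_v(g)-\gamma_{v'}(g)|\le\|v-v'\|\quad\text{and}\quad\|\Phi(g)-v\|\le2\gamma_v(g).$$
If $V\subset\HH$ is an ordinary model, then $\Gamma=\{\gamma_v:v\in V\}$ is a model with $D_\Gamma=4D_V$ and $\eta_\Gamma\le2\eta_V$.
\end{lemma}

Take $\HH=\LL^2$ and $\gamma_v^2(g)=H^2(g,v_+^2)+\frac12\int v_-^2\dd M$. Theorem~\ref{thmMain} then gives, for any weighted collection $\V$ of ordinary models,
\begin{equation}\label{eqRecover}
H^2(s,\hat s)\le\inf_{V\in\V}\Big\{(2+\varepsilon)d_2^2(\sqrt s,V)+\frac C{\varepsilon^4}\Big(\eta_V^2+\frac{\Delta(V)}n+\xi\Big)\Big\}.
\end{equation}
This is the case $\WW=\{1\}$ of Corollary~\ref{corWeights} below. It is Sart's theorem, with an explicit constant in front of the approximation term.

Any $k$ collections can be merged by adding $\log k$ to the weights. Consequently \eqref{eqRecover} and Corollaries~\ref{corConvex}, \ref{corProduct}, \ref{corWeights} and~\ref{corLinear} can all be obtained \emph{with the same estimator and on the same event}.

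\section{Shape and smoothness assumptions}

A single criterion is a model with $D_\Gamma=1/2$. The next result is therefore immediate.

\begin{cor}\label{corConvex}
Let $\mathfrak C$ be a countable collection of convex subsets of $\LL^1_+$ with a weight function $\Delta$, and let $\varepsilon\in(0,1]$. There is an estimator such that, for all $\xi>0$, with probability at least $1-e^{-n\xi}$,
$$H^2(\hat s,\CC)\le(1+\varepsilon)H^2(s,\CC)+\frac C{\varepsilon^4}\Big(\frac{1+\Delta(\CC)}n+\xi\Big)\quad\text{for all }\CC\in\mathfrak C .$$
\end{cor}

The collection may contain the set of additive functions $u(t)+v(x)$, the set of functions that ignore some coordinates of $x$, or the non-negative part of a Sobolev or Besov ball. Smoothness of the square root can be treated as well, since the condition
$$\big|\sqrt{g(z)}-\sqrt{g(z')}\big|\le L|z-z'|^\alpha\quad\text{for all }z,z'$$
is convex in $g$. In each case, if $s$ has the property, then $\hat s$ is within a distance of order $n^{-1/2}$ of a function that has it too.

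The result is of most use when there are many overlapping sets. Suppose that $\TT=[0,1]$. For an interval $I$ and a group $G$ of covariates, let $\CC_{I,G}$ be the set of those $g$ for which $g(\cdot,x)$ is non-increasing on $I$ for all $x\in G$. With $m\ge2$ such sets and equal weights, the remainder is of order $(\log m)/n$. Any larger departure of $\hat s$ from one of these $m$ shapes thus reveals a departure of $s$. Selecting among the $2^m$ intersections of the sets would instead require weights of order $m$.

\section{Product functions with an arbitrary factor}

For a non-negative $v\in\LL^2(\nu_n)$, consider the convex set
$$\CC_v=\Big\{(t,x)\mapsto u(t)v^2(x):\ u\ge0,\ \int_\TT u\dd\mu=1\Big\}.$$
If $s\in\CC_v$, the $n$ intensities are proportional and $\E[N_i(\TT)]=v^2(x_i)$. When $\mu$ is the Lebesgue measure and $v\ne0$, the square roots of the elements of $\CC_v$ form a bounded set that is not totally bounded. They do not form an ordinary model. A family of sets $\CC_v$, however, has essentially the dimension of its index set.

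\begin{cor}\label{corProduct}
Let $\V$ be a countable collection of ordinary models of $\LL^2(\nu_n)$ with a weight function $\Delta$. There is an estimator such that, for all $\xi>0$, with probability at least $1-e^{-n\xi}$, every non-negative $v\in\LL^2(\nu_n)$ satisfies
$$H^2(\hat s,\CC_v)\le C\Big[H^2(s,\CC_v)+\inf_{V\in\V}\Big\{d_\xx^2(v,V)+\eta_V^2+\frac{\Delta(V)}n\Big\}+\xi\Big].$$
The same bound holds for $d_\xx^2(\hat v,v)$, where $\hat v(x)=\big(\int_\TT\hat s(t,x)\dd\mu(t)\big)^{1/2}$.
\end{cor}

The statement and its proof are unchanged if the roles of $t$ and $x$ are exchanged, and both versions can hold for one estimator. The bound in Proposition~4.1 of \citet{Sart} is a sum of two terms, one for each factor, so the less regular factor determines the rate. Here each factor is recovered from $\hat s$ at its own rate, even if the other one has no regularity.

\section{Other losses}

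\subsection{Weighted losses}
Let $\WW$ be a non-empty set, possibly uncountable, of measurable functions from $\TT\times\XX$ into $[0,1]$. It defines a seminorm on $\LL^2$ by
$$\|f\|_\WW^2=\sup_{w\in\WW}\int wf^2\dd M .$$

\begin{cor}\label{corWeights}
Consider a countable collection of pairs $(\WW,V)$ with a weight function $\Delta$, where $V$ is an ordinary model of $(\LL^2,\|\cdot\|_\WW)$. Write $\eta_{\WW,V}$ for the corresponding value of $\eta_V$, and let $\varepsilon\in(0,1]$. There is an estimator such that, for all $\xi>0$, with probability at least $1-e^{-n\xi}$, all the pairs satisfy
$$\big\|\sqrt s-\sqrt{\hat s}\big\|_\WW^2\le(4+2\varepsilon)\inf_{v\in V}\|\sqrt s-v\|_\WW^2+\frac C{\varepsilon^4}\Big(\eta_{\WW,V}^2+\frac{\Delta(\WW,V)}n+\xi\Big).$$
\end{cor}

If $\WW$ consists of the indicator of a set $A$, this is an oracle inequality on $A$ in which the values of $s$ outside $A$ play no role. For a linear space $V$, the remainder does not depend on the size of $\WW$. For instance, let $\XX=\{1,\dots,n\}$ with $x_i=i$, and let $\WW$ consist of the indicators of all the sets $\TT\times G$ with $|G|=k$. The loss is then $1/n$ times the sum of the $k$ largest errors $d_\ttt^2(\sqrt{s_i},\sqrt{\hat s_i})$. All values of $k$ are covered by adding $\log(2k^2)$ to the weights, whereas treating the groups one at a time would add $\log\binom nk$.

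\subsection{Linear functionals}

\begin{cor}\label{corLinear}
Consider a countable collection of measurable functions $\varphi:\TT\times\XX\to[0,1]$ with a weight function $\Delta$. There is an estimator such that, for all $\xi>0$, with probability at least $1-e^{-n\xi}$, all of them satisfy
$$\bigg(\sqrt{\int\varphi\,\hat s\dd M}-\sqrt{\int\varphi\,s\dd M}\bigg)^2\le C\Big(\frac{1+\Delta(\varphi)}n+\xi\Big).$$
If $\mu$ is the Lebesgue measure on $\TT=[0,1]$, a suitable collection gives
$$\E\bigg[\sup_{t\in[0,1]}\Big|\int_{[0,t]\times\XX}(\hat s-s)\dd M\Big|\bigg]\le C\,\frac{1+\|s\|_\infty}{\sqrt n}.$$
\end{cor}

No approximation term appears. The plug-in property of \citet{BiRi} is thus compatible with~\eqref{eqSart} for every collection $\V$, including one whose models are all wrong.

\subsection{A bound for each process}
The loss $H^2$ is an average over the processes, and the largest individual error may be $n$ times larger. Convex sets give access to this stronger loss. In this subsection $n\ge2$, $\XX=\{1,\dots,n\}$ and $x_i=i$. For $g\in\LL^1_+$ and $1\le q\le n$, put $g_i=g(\cdot,i)$ and
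$$\omega_q(g)=\max_{|i-j|<q}d_\ttt^2\big(\sqrt{g_i},\sqrt{g_j}\big).$$

\begin{prop}\label{propMax}
Let $(\G,\Delta)$ be as in Theorem~\ref{thmMain}. Let $\mathbb W$ be a countable collection of finite-dimensional subspaces of $\LL^2(\mu)$ with a weight function $\Delta'$. There is an estimator $\check s$ such that, with probability at least $1-1/n$, both
$$\gamma^2(\check s)\le4\gamma^2(s)+C\Big(\eta_\Gamma^2+\frac{\Delta(\Gamma)+\log n}n\Big)\quad\text{for all }\Gamma\in\G,\ \gamma\in\Gamma,$$
and
\begin{multline*}
\max_{1\le i\le n}d_\ttt^2\big(\sqrt{s_i},\sqrt{\check s_i}\big)\le C\inf_{\substack{1\le q\le n\\W\in\mathbb W}}\Big\{\omega_q(s)+\max_{1\le i\le n}d_\ttt^2(\sqrt{s_i},W)\\+\frac{\dim W+\Delta'(W)+\log n}q\Big\}.
\end{multline*}
\end{prop}

As an illustration, let $\mu$ be the Lebesgue measure on $[0,1]$ and $\sqrt{s_i(t)}=f(t,i/n)$, where $f$ has H\"older regularity $\alpha>0$ in its first variable and $\beta\in(0,1]$ in the second. Take for $\mathbb W$ the spaces of piecewise polynomials of degree at most $p$ on $D$ equal intervals, with weights $D+p+1$. With $p=\lceil\alpha\rceil$, Taylor's formula bounds the expression between braces by a multiple of
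$$(q/n)^{2\beta}+D^{-2\alpha}+(D+\log n)/q .$$
Let $\delta=n^{-1/(2+1/\alpha+1/\beta)}$, $D=\lceil\delta^{-1/\alpha}\rceil$ and $q=\lceil n\delta^{1/\beta}\rceil$. The bound is then of order $\delta^2$, with a constant depending on $\alpha$, $\beta$ and the H\"older constant. This is the rate that Corollary~3.1 of \citet{Sart} gives for the average error. It now holds for every process, adaptively and without a logarithmic factor.

\section{About the assumptions}

In this section $\mu$ is the Lebesgue measure on $[0,1]$ and $\XX$ is a single point. We first show that convexity cannot be dropped, and that it cannot be replaced by convexity of the set of square roots.

\begin{prop}\label{propConv}
Let $\mathcal B=\{g\in\LL^1_+:\int_0^1\sqrt g\dd\mu\le1/\sqrt2\}$. For every $n$ and every estimator $\hat s$,
$$\E_{s=1}\big[H^2(\hat s,1)\big]+\sup_{s\in\mathcal B}\E_s\big[H^2(\hat s,\mathcal B)\big]\ge\frac1{50}.$$
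\end{prop}

Next, a summability condition on the remainders is necessary, even if the bounds are only required in expectation and for $s\in\CC$.

\begin{prop}\label{propKraft}
Let $r_0,\dots,r_m>0$. There are convex sets $\CC_0,\dots,\CC_m$ with the following property. If an estimator satisfies $\E_s[H^2(\hat s,\CC_j)]\le r_j/n$ for all $j$ and all $s\in\CC_j$, then $\sum_{j=1}^mr_je^{-16r_j}\le r_0$.
\end{prop}

With equal remainders this gives $r_j\ge(\log m)/16$. The order $(\log m)/n$ obtained in Section~3 is therefore optimal in general.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thmMain}}
Attach to each point of $N_i$ the covariate $x_i$, and pool the $n$ processes. This gives a Poisson process $N$ on $\TT\times\XX$ with mean measure $ns\dd M$. We say that a Poisson process $N'$ has \emph{exposure} $m$ if its mean measure is $ms\dd M$. For such a process and a bounded measurable $\varphi\ge0$,
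\begin{equation}\label{eqLaplace}
\E\Big[\prod_{z\in N'}\varphi(z)\Big]=\exp\Big(m\int(\varphi-1)s\dd M\Big),
\end{equation}
where points are counted with multiplicity. If the points of $N'$ receive independent labels, equal to $k$ with probability $q_k$, the classes form independent Poisson processes with exposures $q_km$.

For every criterion $\gamma$ and every $\theta>0$, the Lipschitz property gives
\begin{equation}\label{eqYoung}
\gamma^2(g)\le(1+\theta)\gamma^2(f)+(1+1/\theta)H^2(f,g).
\end{equation}
For $R>0$, let $\KK_R=\{g\in\LL^1_+:\int g\dd M\le R\}$. We have $H^2(f,g)\le\|f-g\|_1/2$, and in particular $H^2(f,g)\le R$ for $f,g\in\KK_R$.

\subsubsection{Countably many criteria}
The basic step is the following result, which is proved in Section~\ref{secStep}.

\begin{prop}\label{propStep}
Let $m,R>0$ and $\theta\in(0,1]$. Let $(\gamma_j)$ be a countable family of criteria and $(p_j)$ positive numbers with $\sum_jp_j\le1$. From a process with exposure $m$, one can build a randomized estimator $\bar g$ that takes finitely many values, all in $\KK_R$, and has the following property. If $s\in\KK_R$ and $y>0$, then with probability at least $1-e^{-y}$,
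\begin{equation}\label{eqStep}
\gamma_j^2(\bar g)\le(1+\theta)^2\Big[\gamma_j^2(s)+\frac{2\log(1/p_j)+2y+1}{\theta m}\Big]\quad\text{for all }j .
\end{equation}
\end{prop}

\subsubsection{Construction of a randomized estimator}
Set $\theta=\varepsilon/7$ and $K=16\theta^{-3/2}$. Split $N$ into independent processes $N^{(k)}$, $k\ge0$, with exposures $n2^{-k-1}$. Let $Y$ be the number of points of $N^{(0)}$, let $R=4(Y+1)/n$, and let $k_0\ge1$ be the smallest integer such that $4^{k_0}\ge nR$.

We start from $\tilde s_{k_0+1}=0$ and define $\tilde s_k$ for $k=k_0,\dots,1$. Put $\eta_{\Gamma,k}=K2^k\eta_\Gamma$. Given $\tilde s_{k+1}$, we assign to each pair $(\Gamma,\gamma')$ with $\Gamma\in\G$ and $\gamma'\in S_\Gamma(\eta_{\Gamma,k})$ the number
$$p_k(\Gamma,\gamma')=\frac12\exp\bigg[-\Delta(\Gamma)-2n\eta_\Gamma^2\Big(2\vee\frac{\gamma'(\tilde s_{k+1})}{\eta_{\Gamma,k}}\Big)^2\bigg].$$
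These numbers sum to at most $1$. To see this, fix $\Gamma$. By Definition~\ref{defModel}~(ii), the elements of $S_\Gamma(\eta_{\Gamma,k})$ can be listed so that the values $2\vee(\gamma'(\tilde s_{k+1})/\eta_{\Gamma,k})$ form a non-decreasing sequence $b_1,b_2,\dots$. By (ii) and~\eqref{eqEta}, $i\le\exp(n\eta_\Gamma^2b_i^2)$. The sum over $\gamma'$ is thus at most $\frac12e^{-\Delta(\Gamma)}\sum_ii^{-2}\le e^{-\Delta(\Gamma)}$.

Let $\tilde s_k$ be the estimator of Proposition~\ref{propStep} built from $N^{(k)}$, with the criteria $\gamma'$, the numbers $p_k(\Gamma,\gamma')$, the parameters $R$ and $\theta$, and fresh auxiliary randomness. For each value of $Y$, an induction shows that each $\tilde s_k$ takes finitely many values. Hence $\tilde s_1$ is measurable and takes countably many values. It belongs to $\KK_R$.

\subsubsection{A deviation bound for $\tilde s_1$}
Let $y=n\xi+1$ and $r_\Gamma^2=\eta_\Gamma^2+(\Delta(\Gamma)+y)/n$. We claim that, with probability at least $1-2e^{-y}$,
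\begin{equation}\label{eqRand}
\gamma(\tilde s_1)\le(1+2\theta)\gamma(s)+309\,\theta^{-3/2}r_\Gamma\quad\text{for all }\Gamma\in\G,\ \gamma\in\Gamma .
\end{equation}

Condition first on a value of $Y$ for which $s\in\KK_R$. The process $N^{(k)}$ is independent of $\tilde s_{k+1}$, so we may apply~\eqref{eqStep} at step $k$ with $y+k$ in place of $y$. The resulting inequalities hold together with probability at least $1-\sum_{k\ge1}e^{-y-k}\ge1-e^{-y}$. We work on this event. Since $n\eta_\Gamma^2\ge1/2$ and $y\ge1$,
\begin{align*}
2\log\frac1{p_k(\Gamma,\gamma')}+2(y+k)+1
&\le21n\eta_\Gamma^2+2\Delta(\Gamma)+2(y+k)+\frac{4n\gamma'(\tilde s_{k+1})^2}{K^24^k}\\
&\le21knr_\Gamma^2+\frac{4n\gamma'(\tilde s_{k+1})^2}{K^24^k}.
\end{align*}
Take square roots in~\eqref{eqStep}, with $m=n2^{-k-1}$. Using $1+\theta\le2$ and $1\le k\le2^k$, we get
\begin{align*}
\gamma'(\tilde s_k)&\le(1+\theta)\gamma'(s)+2\sqrt{\frac{42k2^k}\theta}\,r_\Gamma+\frac{4\cdot2^{(1-k)/2}}{K\sqrt\theta}\gamma'(\tilde s_{k+1})\\
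&\le(1+\theta)\gamma'(s)+13\,\theta^{-1/2}2^kr_\Gamma+\frac\theta4\gamma'(\tilde s_{k+1}).
\end{align*}
Given $\gamma\in\Gamma$, choose $\gamma'\in S_\Gamma(\eta_{\Gamma,k})$ with $|\gamma-\gamma'|\le\eta_{\Gamma,k}$. Replacing $\gamma'$ by $\gamma$ in its three occurrences costs at most $4\eta_{\Gamma,k}\le64\,\theta^{-3/2}2^kr_\Gamma$. Therefore
$$\gamma(\tilde s_k)\le(1+\theta)\gamma(s)+77\,\theta^{-3/2}2^kr_\Gamma+\frac\theta4\gamma(\tilde s_{k+1}),\qquad1\le k\le k_0 .$$
Moreover $\gamma(\tilde s_{k_0+1})=\gamma(0)\le\gamma(s)+\sqrt R$. Iterating, and using $\sum_{k\ge1}4^{1-k}2^k=4$, we obtain
$$\gamma(\tilde s_1)\le\frac{1+\theta}{1-\theta/4}\gamma(s)+308\,\theta^{-3/2}r_\Gamma+4^{-k_0}\sqrt R .$$
The first fraction is at most $1+2\theta$, and $4^{-k_0}\sqrt R\le n^{-1/2}\le r_\Gamma$. This gives~\eqref{eqRand}.

It remains to consider the event $\{s\notin\KK_R\}$. Let $\sigma=n\int s\dd M$. On this event $H^2(s,\tilde s_1)\le\sigma/n$. If $\sigma\le16y$, then $\gamma(\tilde s_1)\le\gamma(s)+4r_\Gamma$ and \eqref{eqRand} holds there. If $\sigma>16y$, note that the event implies $Y<\sigma/4=\E[Y]/2$. By Chernoff's bound, its probability is at most $e^{-\E[Y]/8}\le e^{-y}$. The claim is proved.

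We have $2e^{-y}\le e^{-n\xi}$, $1/n\le2\eta_\Gamma^2$ and $(1+\theta)(1+2\theta)^2\le1+\varepsilon$. Squaring~\eqref{eqRand} with the help of $(a+b)^2\le(1+\theta)a^2+(1+1/\theta)b^2$ shows that $\tilde s_1$ satisfies~\eqref{eqMain}. We denote by $C_\varepsilon=C\varepsilon^{-4}$ the constant so obtained.

\subsubsection{Removing the randomization}
Define
$$\hat s=\sum_g\PP[\tilde s_1=g\mid N]\,g,$$
where $g$ runs over the possible values of $\tilde s_1$. The conditional probabilities involve only the auxiliary randomness, so they do not depend on $s$. The series converges in $\LL^1$, because $\|\tilde s_1\|_1\le4(N(\TT\times\XX)+1)/n$. The function
$$\Psi(g)=\sup_{\Gamma\in\G}\sup_{\gamma\in\Gamma}\Big[\gamma^2(g)-(1+\varepsilon)\gamma^2(s)-C_\varepsilon\Big(\eta_\Gamma^2+\frac{\Delta(\Gamma)}n\Big)\Big]_+$$
is convex and lower semicontinuous on $\LL^1_+$. We have shown that $\PP[\Psi(\tilde s_1)>C_\varepsilon\xi]\le e^{-n\xi}$ for all $\xi>0$. By Jensen's inequality,
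$$\E\big[e^{n\Psi(\hat s)/(2C_\varepsilon)}\big]\le\E\big[e^{n\Psi(\tilde s_1)/(2C_\varepsilon)}\big]\le2 .$$
Thus $\Psi(\hat s)\le2C_\varepsilon(\xi+n^{-1}\log2)$ with probability at least $1-e^{-n\xi}$. Since $1/n\le2\eta_\Gamma^2$, the theorem follows.\qed

\subsubsection{Proof of Proposition~\ref{propStep}}\label{secStep}
We begin with a consequence of the Hahn--Banach theorem.

\begin{lemma}\label{lemHB}
Let $B,R,\delta>0$, and let $(G_j)_{j\in J}$ be a finite family of non-negative, convex, $B$-Lipschitz functions on $\LL^1$. Put $\Lambda=\max_jG_j(0)+3BR$. To each probability vector $\pi$ on $J$ one can associate a function $g\in\KK_R$ and affine maps $A_j(f)=a_j+\int\psi_jf\dd M$ such that $|\psi_j|\le B$, $A_j\le G_j$ on $\LL^1$, and, for all $f\in\KK_R$,
\begin{equation}\label{eqHB}
\max_j|G_j(g)-A_j(f)|\le\Lambda,\qquad\sum_j\pi_j\big(G_j(g)-A_j(f)\big)\le\delta .
\end{equation}
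The map $\pi\mapsto(g,(A_j)_j)$ can be chosen measurable with finitely many values.
\end{lemma}

\begin{proof}
Assume first that all the $\pi_j$ are positive. Let $c=\inf_{f\in\KK_R}\sum_j\pi_jG_j(f)$, and choose $g\in\KK_R$ with $\sum_j\pi_jG_j(g)\le c+\delta/2$. In $(\LL^1)^J\times\R$, the open convex set
$$\Big\{((f_j)_j,u):u>\sum_j\pi_jG_j(f_j)\Big\}$$
is disjoint from the convex set $\{((f,\dots,f),c):f\in\KK_R\}$. A closed hyperplane separates them. It is not vertical, since the first set projects onto the whole of $(\LL^1)^J$. As the dual of $\LL^1$ is $\LL^\infty$, there are $a\in\R$ and bounded functions $\psi_j$ such that
\begin{align*}
a+\sum_j\pi_j\int\psi_jf_j\dd M&\le\sum_j\pi_jG_j(f_j)&&\text{for all }(f_j)_j\in(\LL^1)^J,\\
a+\sum_j\pi_j\int\psi_jf\dd M&\ge c&&\text{for all }f\in\KK_R .
\end{align*}
Let $a_j=\inf_{f\in\LL^1}\{G_j(f)-\int\psi_jf\dd M\}\le G_j(0)$. The first line gives $\sum_j\pi_ja_j\ge a$, so each $a_j$ is finite. Then $A_j\le G_j$ on $\LL^1$, and $\sum_j\pi_jA_j\ge c$ on $\KK_R$. An affine minorant of a $B$-Lipschitz function is $B$-Lipschitz, so $\psi_j$ has a version with $|\psi_j|\le B$.

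If $a_j<-BR$, then $A_j\le0$ on $\KK_R$, and we replace $A_j$ by $0$. The preceding properties are preserved because $G_j\ge0$. On $\KK_R$, we now have $-2BR\le A_j\le G_j$ and $0\le G_j\le G_j(0)+BR$. This proves~\eqref{eqHB} with $\delta/2$ in place of $\delta$.

Finally, take a finite set of probability vectors with positive coordinates that is a $\delta/(2\Lambda)$-net of the simplex for the $\ell^1$-norm. To an arbitrary $\pi$, associate the objects built for the first element of the net within this distance of $\pi$. The sum in~\eqref{eqHB} increases by at most $\delta/2$.
\end{proof}

We turn to the proposition. If $2\log(1/p_j)>mR$, then \eqref{eqStep} holds for all $\bar g,s\in\KK_R$ by~\eqref{eqYoung}. We may thus restrict ourselves to the finite set $J$ of the remaining indices. If $J$ is empty, we take $\bar g=0$.

Let $B=1/(2\theta)$ and $\lambda=\theta/(1+\theta)$, so that $\lambda B\le1/2$. For $g\in\LL^1$, set
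$$G_j(g)=\inf_{f\in\LL^1_+}\big\{\gamma_j^2(f)+B\|f-g\|_1\big\}.$$
This function is non-negative, convex and $B$-Lipschitz. By~\eqref{eqYoung} and the bound $H^2(f,g)\le\|f-g\|_1/2$,
\begin{equation}\label{eqG}
G_j\le\gamma_j^2\le(1+\theta)G_j\quad\text{on }\LL^1_+ .
\end{equation}
We use Lemma~\ref{lemHB} with $\delta=1/(2m)$. Fix an integer $T\ge2(m\Lambda)^2$, and split the observed process into independent processes $N'_1,\dots,N'_T$ with exposure $\tau=m/T$.

Set $w_{j,0}=p_j$. For $l=1,\dots,T$, let $g_l$ and $A_{j,l}(f)=a_{j,l}+\int\psi_{j,l}f\dd M$ be given by the lemma for the probability vector proportional to $(w_{j,l-1})_j$. Then set
$$w_{j,l}=w_{j,l-1}\exp\big(\lambda\tau[G_j(g_l)-a_{j,l}]\big)\prod_{z\in N'_l}\big(1-\lambda\psi_{j,l}(z)\big).$$
These weights are positive. The estimator is $\bar g=T^{-1}\sum_lg_l$. It lies in $\KK_R$ and takes finitely many values. From now on $s\in\KK_R$, and $\E_l$ denotes the expectation given $N'_1,\dots,N'_{l-1}$.

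\smallskip
\emph{The total weight remains bounded.} By~\eqref{eqLaplace},
$$\E_l[w_{j,l}]=w_{j,l-1}\exp\big(\lambda\tau[G_j(g_l)-A_{j,l}(s)]\big).$$
The exponent is bounded in absolute value by $\tau\Lambda\le(2T)^{-1/2}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then~\eqref{eqHB}, we get
$$\E_l\Big[\sum_jw_{j,l}\Big]\le\big(1+\tau\delta+\tau^2\Lambda^2\big)\sum_jw_{j,l-1}\le\Big(1+\frac1T\Big)\sum_jw_{j,l-1}.$$
Hence
\begin{equation}\label{eqTotal}
\E\Big[\sum_jw_{j,T}\Big]\le e .
\end{equation}

\emph{The weight of a badly fitted criterion grows.} Fix $j$ and $l$, and write $A=A_{j,l}$ and $\psi=\psi_{j,l}$. Consider the two elements of $\LL^1_+$
$$s'=\frac s{1-\lambda\psi}\quad\text{and}\quad s''=(1+\lambda\psi)s' .$$
By~\eqref{eqLaplace},
\begin{equation}\label{eqInverse}
\E_l\Big[\frac{w_{j,l-1}}{w_{j,l}}\Big]=\exp\big(\lambda\tau[A(s')-G_j(g_l)]\big).
\end{equation}
Since $s=(1-\lambda\psi)s'$, we have
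$$H^2(s,s'')=\int\Big(1-\sqrt{1-\lambda^2\psi^2}\Big)s'\dd M\le\lambda^2\int\psi^2s'\dd M=\lambda\big[A(s'')-A(s')\big].$$
Now $A\le G_j\le\gamma_j^2$ on $\LL^1_+$ and $1+1/\theta=1/\lambda$. Inequality~\eqref{eqYoung} therefore gives
$$A(s'')\le\gamma_j^2(s'')\le(1+\theta)\gamma_j^2(s)+A(s'')-A(s'),$$
that is, $A(s')\le(1+\theta)\gamma_j^2(s)$. Inserting this in~\eqref{eqInverse} and conditioning successively, we find that
$$Z_j=\frac{p_j}{w_{j,T}}\exp\Big(\lambda\tau\sum_{l=1}^T\big[G_j(g_l)-(1+\theta)\gamma_j^2(s)\big]\Big)$$
satisfies $\E[Z_j]\le1$.

\smallskip
\emph{Conclusion.} Let $X_j=\gamma_j^2(\bar g)/(1+\theta)-(1+\theta)\gamma_j^2(s)$. By the convexity of $G_j$ and~\eqref{eqG}, $p_je^{\lambda mX_j}\le w_{j,T}Z_j$. The Cauchy--Schwarz inequality and~\eqref{eqTotal} yield
$$\E\Big[\sum_jp_je^{\lambda mX_j/2}\Big]\le\E\Big[\sum_j\sqrt{w_{j,T}}\sqrt{p_jZ_j}\Big]\le\sqrt e .$$
By Markov's inequality, with probability at least $1-e^{-y}$ we have $\lambda mX_j\le2\log(1/p_j)+2y+1$ for all $j\in J$. This is~\eqref{eqStep}.\qed

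\subsection{Proof of Lemma~\ref{lemLift}}
Take $S_\Gamma(\eta)=\{\gamma_v:v\in S_V(\eta)\}$. Property (i) follows from the first assumption. If $\gamma_v(g)\le x\eta$, then $v$ lies in the ball with centre $\Phi(g)$ and radius $2x\eta$. This gives (ii) with $4D_V$. For $\eta>2\eta_V$, the analogue of~\eqref{eqEta} for $V$ gives $4D_V(\eta)\le4n\eta_V^2\le n\eta^2$. Hence $\eta_\Gamma\le2\eta_V$.\qed

\subsection{Proofs of Corollaries~\ref{corProduct}, \ref{corWeights} and~\ref{corLinear}}
We shall use the fact that, for all real numbers $a$ and $b$,
\begin{equation}\label{eqPM}
\tfrac12(a-b)^2\le(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{corProduct}]
For $v\in\HH=\LL^2(\nu_n)$, define a criterion by
$$\gamma_v^2(g)=H^2(g,\CC_{v_+})+\tfrac12\|v_-\|_\xx^2,$$
and let $\Phi(g)(x)=\big(\int_\TT g(t,x)\dd\mu(t)\big)^{1/2}$. For every density $u$, we have $2H^2(uv_+^2,u(v'_+)^2)=\|v_+-v'_+\|_\xx^2$. Therefore
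$$\sqrt2\,\big|H(g,\CC_{v_+})-H(g,\CC_{v'_+})\big|\le\|v_+-v'_+\|_\xx,$$
and \eqref{eqPM} gives $|\gamma_v-\gamma_{v'}|\le\|v-v'\|_\xx$. The triangle inequality in $\LL^2(\mu)$, applied at each $x_i$, gives
\begin{equation}\label{eqMarginal}
\|\Phi(g)-v_+\|_\xx^2\le2H^2(g,\CC_{v_+}).
\end{equation}
Together with~\eqref{eqPM}, this shows that $\|\Phi(g)-v\|_\xx\le2\gamma_v(g)$. We may thus apply Lemma~\ref{lemLift}, and then Theorem~\ref{thmMain} with $\varepsilon=1$. This bounds $\gamma_{v'}(\hat s)$ for all $V\in\V$ and $v'\in V$. For $v\ge0$, the criterion $\gamma_v=H(\cdot,\CC_v)$ differs from $\gamma_{v'}$ by at most $\|v-v'\|_\xx$, and the first assertion follows. The second is a consequence of~\eqref{eqMarginal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corWeights}]
For $v\in\HH=(\LL^2,\|\cdot\|_\WW)$, let
$$\gamma_v^2(g)=\frac12\sup_{w\in\WW}\int w\big[(\sqrt g-v_+)^2+v_-^2\big]\dd M .$$
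This is a supremum of convex functions of $g$. Moreover, $\sqrt2\gamma_v(g)$ is a seminorm of the pair $(\sqrt g-v_+,v_-)$. The triangle inequality and~\eqref{eqPM} show that $\gamma_v$ is a criterion, that $|\gamma_v-\gamma_{v'}|\le\|v-v'\|_\WW$, and that
$$\tfrac14\|\sqrt g-v\|_\WW^2\le\gamma_v^2(g)\le\tfrac12\|\sqrt g-v\|_\WW^2 .$$
Lemma~\ref{lemLift} applies with $\Phi(g)=\sqrt g$. For every $v\in V$,
$$\big\|\sqrt s-\sqrt{\hat s}\big\|_\WW^2\le2\|\sqrt s-v_+\|_\WW^2+2\big\|\sqrt{\hat s}-v_+\big\|_\WW^2\le4\gamma_v^2(s)+4\gamma_v^2(\hat s).$$
It remains to bound $\gamma_v^2(\hat s)$ by Theorem~\ref{thmMain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corLinear}]
For each $\varphi$, take $\HH=V=\R$, $\Phi(g)=(\int\varphi g\dd M)^{1/2}$ and $2\gamma_v^2(g)=(\Phi(g)-v_+)^2+v_-^2$. The function $\Phi^2$ is linear, $\Phi$ is concave, and $|\Phi(f)-\Phi(g)|\le\sqrt2H(f,g)$. Hence $\gamma_v$ is a criterion, and Lemma~\ref{lemLift} applies by~\eqref{eqPM}. The first assertion is~\eqref{eqMain} with $\varepsilon=1$ and $v=\Phi(s)$.

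For the second, use the indicators of the sets $I\times\XX$, where $I$ is a dyadic interval of length $2^{-j}$, $j\ge0$, with weight $2j+1$. Let $e_j$ be the maximum of $|\int_{I\times\XX}(\hat s-s)\dd M|$ over the intervals of length $2^{-j}$. From $|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ and the first assertion,
$$\E[e_j]\le C\bigg(\sqrt{\frac{\|s\|_\infty2^{-j}(j+1)}n}+\frac{j+1}n\bigg).$$
Let $j_0=\lceil\log_2n\rceil$. The interval $[0,t]$ is the union of at most one dyadic interval of each level $j\le j_0$ and of a part of an interval of level $j_0$. Since $s$ and $\hat s$ are non-negative, the error on this last part is at most $\|s\|_\infty2^{-j_0}+e_{j_0}$. Summing these bounds gives the result.
\end{proof}

\subsection{Proof of Proposition~\ref{propMax}}
For $f,g\in\LL^1_+$, write $h_i(f,g)=d_\ttt(\sqrt{f_i},\sqrt{g_i})$, so that $\sum_ih_i^2(f,g)=2nH^2(f,g)$. A \emph{block} is a set of consecutive indices. If $I$ is a block of size $q$ and $i\in I$, the triangle inequality, averaged over $j\in I$, gives
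\begin{equation}\label{eqBlock}
h_i^2(f,g)\le3\omega_q(f)+3\omega_q(g)+\frac3q\sum_{j\in I}h_j^2(f,g).
\end{equation}

The functions $\omega_q$ are convex, and so are the sets
$$\CC_{q,l}=\big\{g\in\LL^1_+:\omega_q(g)\le l(\log n)/q\big\},\qquad1\le q\le n,\quad l=1,2,\dots$$
We merge three collections. The first is $\G$. The second consists of the sets $\CC_{q,l}$, with weights $\log(2nl^2)$. The third is that of Corollary~\ref{corWeights}, where $\WW$ is reduced to the indicator of $\TT\times I$ for a block $I$, where $V=W\in\mathbb W$ is viewed as a space of functions of $t$ alone, and where the weight is $\Delta'(W)+2\log n$. Let $\hat s$ be the estimator obtained with $\varepsilon=1$, and let $\Omega$ be the event on which \eqref{eqMain} holds with $\xi=(\log n)/n$. There is a universal constant $C_0$ such that, on $\Omega$,
\begin{equation}\label{eqFeasible}
s\in\CC_{q,l}\quad\Longrightarrow\quad nH^2(\hat s,\CC_{q,l})<C_0\log(nl).
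\end{equation}

Let $\hat q$ be the largest $q$ such that $nH^2(\hat s,\CC_{q,1})<C_0\log n$. It exists because $\CC_{1,1}=\LL^1_+$. Choose $\check s\in\CC_{\hat q,1}$ with $nH^2(\hat s,\check s)<C_0\log n$. Since $\hat s$ takes its values in a separable set and the inequality is strict, $\check s$ can be picked from a fixed countable list, hence measurably. The first assertion follows from~\eqref{eqMain} and~\eqref{eqYoung}.

We now work on $\Omega$. Fix $q$ and $W$, and let $\rho\ge(\log n)/q$ be the expression between braces in the statement. Let $I$ be a block of size $q$. We apply Corollary~\ref{corWeights}, taking for $v$ the projection on $W$ of one of the $\sqrt{s_i}$, $i\in I$. This gives
\begin{equation}\label{eqLocal}
\sum_{j\in I}h_j^2(s,\hat s)\le Cq\rho .
\end{equation}
Let $l=\lceil q\rho/\log n\rceil$. Then $s\in\CC_{q,l}$ and $l\le2q\rho/\log n\le3n\rho$. By~\eqref{eqFeasible}, there is $f\in\LL^1_+$ such that
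$$\omega_q(f)\le2\rho\quad\text{and}\quad nH^2(\hat s,f)\le C(\log n+\rho)\le2Cq\rho .$$
Combining this with~\eqref{eqLocal} and~\eqref{eqBlock}, we obtain $\max_ih_i^2(s,f)\le C\rho$.

It remains to compare $f$ with $\check s$. Let $q'=1\vee\lfloor(\log n)/\rho\rfloor$, so that $(\log n)/(2\rho)\le q'\le q$. We have $s\in\CC_{q',1}$. This is clear if $q'=1$, and otherwise $\omega_{q'}(s)\le\rho\le(\log n)/q'$. By~\eqref{eqFeasible}, $\hat q\ge q'$, whence $\omega_{q'}(\check s)\le(\log n)/\hat q\le2\rho$. Moreover $\omega_{q'}(f)\le2\rho$, and
$$nH^2(f,\check s)\le C(\log n+\rho)\le3Cq'\rho .$$
Inequality~\eqref{eqBlock} with blocks of size $q'$ gives $\max_ih_i^2(f,\check s)\le C\rho$. The triangle inequality completes the proof.\qed

\subsection{Proof of Proposition~\ref{propConv}}
We use a fine random perturbation, as in the lower bounds of \citet{BKM}. For $f\in\mathcal B$, we have $d_2(1,\sqrt f)\ge1-1/\sqrt2$. Every $g\in\LL^1_+$ therefore satisfies
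$$H^2(g,1)+H^2(g,\mathcal B)\ge\tfrac14\big(1-1/\sqrt2\big)^2>\tfrac1{50}.$$
Divide $[0,1]$ into $q$ equal cells. In each cell, independently, pick one of the two halves at random, and let $s=2$ on that half and $s=0$ on the other. Then $s\in\mathcal B$. Let $Q$ be the resulting mixture distribution of the data, and $P$ their distribution for $s=1$. The numbers of points of the processes in the cells have the same law under $P$ and $Q$. Given these numbers, so do the positions, provided that no cell contains two points. The total variation distance between $P$ and $Q$ is thus at most $q(n/q)^2/2$. The sum of the two risks is consequently at least $(1-n^2/(2q))/50$, and we let $q$ tend to infinity.\qed

\subsection{Proof of Proposition~\ref{propKraft}}
The argument is a constrained risk inequality in the manner of \citet{BL}. Choose disjoint intervals $I_1,\dots,I_m$ and $f_0\in\LL^1_+$ such that $n\int_{I_j}f_0\dd\mu=16r_j$. Let $\CC_0=\{f_0\}$. For $j\ge1$, let $\CC_j$ be the set of functions that vanish on $I_j$, and let $f_j\in\CC_j$ be equal to $f_0$ outside $I_j$.

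We have $H^2(g,\CC_j)=\frac12\int_{I_j}g\dd\mu$. By Markov's inequality, the event $\Omega_j=\{n\int_{I_j}\hat s\dd\mu\le4r_j\}$ satisfies $\PP_{f_j}[\Omega_j]\ge1/2$. Now $\PP_{f_j}$ is $\PP_{f_0}$ conditioned on the absence of points in $I_j$. Hence $\PP_{f_0}[\Omega_j]\ge e^{-16r_j}/2$. On $\Omega_j$,
$$\frac n2\int_{I_j}\big(\sqrt{f_0}-\sqrt{\hat s}\big)^2\dd\mu\ge\frac12\big(4\sqrt{r_j}-2\sqrt{r_j}\big)^2=2r_j .$$
Summing over $j$ gives $r_0\ge n\,\E_{f_0}[H^2(\hat s,f_0)]\ge\sum_{j=1}^mr_je^{-16r_j}$.\qed

\end{document}
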